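\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fad}{\mathcal{F}_{ad}}
\newcommand{\Ar}{\mathrm{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\m}{\mathfrak{m}}
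\newcommand{\p}{\mathfrak{p}}
\newcommand{\wi}{\widetilde}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{\bf Optimal control of stochastic third-grade fluids: a short proof under an
exponential moment condition, and a counterexample without it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns the theorem of Kinra and Cipriano on velocity tracking for
third-grade fluids on the two-dimensional torus, with additive noise, $H^3$ initial
velocity and a compact convex set of random controls. Under their hypotheses, we give a
short proof of the existence of an optimal control, of the well-posedness of the linearized
and adjoint equations, and of the duality identity along almost every path. We prove the
remaining assertions (the $H^3$ moment bound, duality in expectation and the optimality
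condition) when the time integral of the squared $H^2$-norm of the optimal state has all
exponential moments. We verify this condition for bounded and for Gaussian controls, among
others, whatever the viscosity and the noise intensity. Some extra assumption is necessary:
we construct an example, with zero noise and controls having all polynomial moments, in which
the expectations in the original statement do not exist. The proof of the positive results
rests on two energy estimates, a logarithmic stability bound and Borell's inequality.
\end{abstract}

\noindent{\bf Keywords:} Third-grade fluids; stochastic optimal control; first-order
condition; Gaussian isoperimetry; linear instability.

\noindent{\bf Mathematics Subject Classification:} 35R60, 49K20, 60H15, 76A05, 76E05.

\section{Introduction}

In a fluid of third grade, the stress contains viscoelastic terms and a cubic
shear-thickening term \cite{FR}. The former put third-order derivatives into the
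nonlinearity, while the latter dissipates energy. On the torus
$\Tb^2=(\mathbb{R}/\mathrm{L}\mathbb{Z})^2$, the velocity $v$ of such a fluid, driven by a
force $f$ and a Wiener process $W$ with covariance $GG^*$, obeys
\begin{equation}\label{eq:full}
\left\{
\begin{aligned}
&\mathrm{d}\Upsilon v+\Big\{-\nu\Delta v+(v\cdot\nabla)\Upsilon v
 +\sum_{j=1}^2(\Upsilon v)^j\nabla v^j-(\alpha_1+\alpha_2)\diver\big(\Ar(v)^2\big)\\
&\hspace{35mm}-\beta\diver\big(|\Ar(v)|^2\Ar(v)\big)\Big\}\dd t
 =(f-\nabla\pi)\dd t+\mathrm{d}W,\\
&\diver v=0,\qquad v(0)=v_0 .
\end{aligned}\right.
\end{equation}
Here $\Upsilon=\mathrm{I}-\alpha_1\Delta$, $\Ar(v)=\nabla v+(\nabla v)^T$, $\pi$ is the
pressure, $\nu,\alpha_1,\beta>0$ and $\alpha_2\in\mathbb{R}$. The tracking problem is to
choose $f$ so that $v$ stays close to a given target on a fixed interval $[0,T]$.

Let us recall the closest literature. Global $H^2$ solutions of the deterministic equation
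are due to Busuioc and Iftimie \cite{BI}, and the propagation of $H^3$ regularity in two
dimensions to Busuioc \cite{Bu}. Stochastic versions were studied in \cite{CDG,TC24}. The
tracking problem was treated in \cite{CC} for stochastic second-grade fluids, in
\cite{TC23} for deterministic third-grade fluids, and in \cite{TC25}, up to a stopping time,
for multiplicative noise. For \eqref{eq:full}, Kinra and Cipriano \cite[Theorem 2.5]{KC}
state the existence of an optimal control, a duality property and a first-order optimality
condition on the whole of $[0,T]$, for controls with a finite moment of order $p>4$. We know
of no other treatment of this statement.

Our purpose is to give a short proof, but the statement first needs a correction. The
argument of \cite{KC} depends on the estimate
\begin{equation}\label{eq:KC}
\Eb\exp\Big(c\int_0^T\|v\|_{H^3}^2\dd t\Big)<\infty\qquad\text{for all }c>0 .
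\end{equation}
In its derivation \cite[Subsection 3.1.6]{KC}, a parameter $\varepsilon_*$ is selected
according to the size of the control and of the noise path, and is then treated as
deterministic. This step cannot be repaired under the stated hypotheses. In
Theorem~\ref{thm:counter} all of them hold, yet \eqref{eq:KC} fails and the expectations in
the duality property and in the optimality condition are undefined.

We therefore do not prove \cite[Theorem 2.5]{KC} as it is written. We prove its existence,
uniqueness and pathwise duality content under the original hypotheses. We prove \emph{all}
of its conclusions when the optimal state satisfies \eqref{eq:KC} with $H^2$ in place of
$H^3$, which covers every case in which \eqref{eq:KC} is true. We also derive this weaker
condition from an explicit assumption on the control alone. One point remains undecided: we
do not know whether the bound $\Eb\sup_t\|v\|_{H^3}^2<\infty$ holds with no extra assumption.

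The proof has three ingredients.
\begin{itemize}
\item[i)] By Borell's inequality, the noise is a path of deterministic size plus the
primitive of a force whose norm has Gaussian tails. We add this force to the control, after
which all estimates are deterministic.
\item[ii)] The cubic dissipation bounds $\|v\|_{H^2}^2$ by the power $4/3$ of the force.
Since $4/3<2$, Gaussian tails give all exponential moments. The $H^3$-norm then obeys a
\emph{linear} Gronwall inequality.
\item[iii)] A single logarithmic estimate in $H^1$ gives uniqueness for the state,
linearized and adjoint equations, continuous dependence on the control, and the domination
needed to differentiate the cost.
\end{itemize}
In comparison with \cite{KC}, we need no Ornstein--Uhlenbeck process, It\^o formula,
superlinear differential inequality, $H^2$ stability estimate or G\^ateaux derivative of the
control-to-state map.

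Several ideas are borrowed. The pathwise treatment of the state and adjoint equations is
that of \cite{KC}. The use of the cubic term in the $H^2$ estimate comes from \cite{BI}, and
the use of the transported quantity $\curl\Upsilon v$ from Cioranescu and Ouazar \cite{CO}.
The logarithmic estimate combines devices of Brezis and Gallouet \cite{BG} and Yudovich
\cite{Yu}. Friz and Oberhauser \cite{FO} used Borell's inequality in a similar way to turn
deterministic bounds into tail estimates. The counterexample uses the Fourier chains of
Meshalkin and Sinai \cite{MS} (see \cite{DLMVW} for the $\alpha$-Euler equations). It was
suggested by the large-scale instability of moving small-scale patterns found by Frisch, She
and Sulem \cite{FSS}.

The article is organized as follows. Section~\ref{sec:not} contains the notation, two lemmas
and the main results. Section~\ref{sec:state} treats the state equation, and
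Section~\ref{sec:lin} the linearized and adjoint equations. The proof of the main theorem is
completed in Section~\ref{sec:opt}. The counterexample, which that proof does not use,
occupies Section~\ref{sec:counter}.

\section{Notations and auxiliary results}\label{sec:not}

\subsection{Function spaces}

We write $\|\cdot\|_r$ for the norm of $L^r(\Tb^2)$, $(\cdot,\cdot)$ for the $L^2$ inner
product and the dualities extending it, and $\|u\|_{H^s}=\|(\mathrm{I}-\Delta)^{s/2}u\|_2$.
The norms of $L^q(0,T;H^s)$ and $L^2(0,T;L^2)$ are denoted by $\|\cdot\|_{L^qH^s}$ and
$\|\cdot\|_{L^2L^2}$. Let $\Vb^s$ be the space of divergence-free, mean-zero vector fields in
$H^s$, let $\Hb=\Vb^0$, and let $\Pc$ be the orthogonal projection of $L^2$ onto $\Hb$. The
Stokes operator is $\A=-\Delta$, and $\Vb^s=\mathrm{D}(\A^{s/2})$ for $s\ge0$. The projection
onto the span of its first $n$ eigenfunctions is $\mathrm{P}_n$. We set
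\[
(u,w)_\alpha=(u,w)+\alpha_1(\nabla u,\nabla w),\qquad \|w\|_\alpha^2=(w,w)_\alpha,\qquad
\X=L^\infty(0,T;\Vb^2)\cap H^1(0,T;\Vb^1).
\]

Throughout, $v_0\in\Vb^3$, and $G$ is a Hilbert--Schmidt operator from a separable Hilbert
space $\mathbb{U}$ into $\Vb^2$. The latter is implied by the hypothesis
$\mathrm{Tr}(\A^{3-2\gamma}GG^*)<\infty$, $0<\gamma<\frac12$, of \cite{KC}. Constants $C$ are
deterministic and depend only on $\nu,\alpha_1,\beta,\mathrm{L},T,v_0$ and $G$.

Besides the usual Sobolev embeddings and Ladyzhenskaya's inequality
$\|g\|_4^2\le C\|g\|_2\|g\|_{H^1}$, we use two classical inequalities:
\begin{equation}\label{eq:sob}
\|g\|_r\le C\sqrt r\,\|g\|_{H^1}\quad(4\le r<\infty),\qquad
\|g\|_\infty\le C(1+\|g\|_{H^1})\sqrt{\log(e+\|g\|_{H^2})}.
\end{equation}
The first follows from the Hausdorff--Young and H\"older inequalities. The second is the
Brezis--Gallouet inequality \cite{BG}, obtained by splitting the Fourier series at frequency
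$e+\|g\|_{H^2}$.

\subsection{Linear and nonlinear operators}

A symmetric trace-free $2\times2$ matrix satisfies $\Ar^2=\frac12|\Ar|^2\,\mathrm{I}$. Hence
the term of \eqref{eq:full} containing $\alpha_1+\alpha_2$ is a gradient, as is its
linearization, and $\Pc$ removes both. The projected drift is
$\G(v)=\nu\A v+\B(v,v)+\beta\K(v)$, where
\[
\B(u,v)=\Pc\Big[(u\cdot\nabla)\Upsilon v+\sum_j(\Upsilon v)^j\nabla u^j\Big],\qquad
\K(v)=-\Pc\diver\big(|\Ar(v)|^2\Ar(v)\big).
\]
Integration by parts gives
\begin{equation}\label{eq:weak}
(\B(u,v),w)=\big(\Upsilon v,(w\cdot\nabla)u-(u\cdot\nabla)w\big),\qquad
(\K(v),w)=\tfrac12\big(|\Ar(v)|^2\Ar(v),\Ar(w)\big).
\end{equation}
In particular $(\B(u,v),u)=0$. The operator $\K$ is the gradient of the convex functional
$\frac18\|\Ar(v)\|_4^4$. It is therefore monotone, and its derivative
\[
\K'(v)w=-\Pc\diver\big(|\Ar(v)|^2\Ar(w)+2(\Ar(v):\Ar(w))\Ar(v)\big)
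\]
is symmetric and nonnegative. The bracket defining $\B(u,v)$ equals
$\nabla(u\cdot\Upsilon v)+(\curl\Upsilon v)(-u^2,u^1)$, so
\begin{equation}\label{eq:curl}
\curl\B(u,v)=u\cdot\nabla\curl\Upsilon v .
\end{equation}
By the Sobolev embeddings, $\G$ is continuous from $\Vb^2$ to $\Vb^{-1}$ and maps bounded
subsets of $\Vb^3$ to bounded subsets of $\Hb$.

For $v\in L^\infty(0,T;\Vb^3)$, put
\[
I(v)=\int_0^T\|v\|_{H^2}^2\dd t,\qquad S(v)=e+\|v\|_{L^\infty H^3}.
\]
The point of the next lemma is that $S(v)$ does not appear in the exponent.

\begin{lemma}\label{lem:log}
Let $v\in L^\infty(0,T;\Vb^3)$ and $\varphi\in L^2(0,T;L^2)$. Suppose that $w\in\X$, $w(0)=0$
and
\begin{equation}\label{eq:ineq}
\frac12\ddt\|w\|_\alpha^2\le|(\B(v,w),w)|+(\varphi,w)\qquad\text{a.e. in }(0,T).
\end{equation}
Then $\|w\|_{L^\infty H^1}\le\Gamma(v)\|\varphi\|_{L^2L^2}$, where
$\Gamma(v)=CS(v)e^{CI(v)}$.
\end{lemma}

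\begin{proof}
By \eqref{eq:weak}, $(\B(v,w),w)=(w,(w\cdot\nabla)v-(v\cdot\nabla)w)_\alpha$. The terms
$(w,(v\cdot\nabla)w)$ and $(\partial_kw,(v\cdot\nabla)\partial_kw)$ vanish, so
\[
|(\B(v,w),w)|\le C\|\nabla v\|_\infty\|w\|_{H^1}^2
 +C\big\||w||\nabla^2v|\big\|_2\|w\|_{H^1}.
\]
Write $S=S(v)$ and take $r=4\log S\ge4$, so that $S^{4/r}=e$. H\"older's inequality and
\eqref{eq:sob} give
\[
\big\||w||\nabla^2v|\big\|_2\le\|w\|_r\|\nabla^2v\|_2^{1-4/r}\|\nabla^2v\|_4^{4/r}
\le C\sqrt{\log S}\,(1+\|v\|_{H^2})\|w\|_{H^1}.
\]
Also $\|\nabla v\|_\infty\le C\sqrt{\log S}\,(1+\|v\|_{H^2})$ by \eqref{eq:sob}. By Young's
inequality,
\[
|(\B(v,w),w)|\le\big(T^{-1}\log S+C+C\|v\|_{H^2}^2\big)\|w\|_\alpha^2 ,
\]
and Gronwall's lemma concludes the proof.
\end{proof}

\subsection{Decomposition of the noise}

We use Borell's inequality \cite{Bo}, \cite[Theorem 4.3]{Le} in the following form. Let $\mu$
be a centred Gaussian measure on a separable Banach space, and let $\mathcal O$ be the
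(compact) unit ball of its Cameron--Martin space. If $F$ is closed and $\mu(F)\ge\frac12$,
then $\mu(F+r\mathcal O)\ge1-e^{-r^2/2}$ for all $r>0$.

\begin{lemma}\label{lem:noise}
There is a random variable $R\geq0$, with $\Eb\exp(cR^{4/3})<\infty$ for all $c>0$, such that
almost every path of $W$ can be written as
\[
W(t)=Z(t)+\int_0^th\dd s,\qquad
\|Z\|_{C([0,T];\Vb^2)}\le C,\qquad \|h\|_{L^2(0,T;\Vb^2)}\le R .
\]
\end{lemma}

\begin{proof}
The law of $W$ is a centred Gaussian measure on $C([0,T];\Vb^2)$, for which
$\mathcal O=\{\int_0^\cdot Gu\dd s:\|u\|_{L^2(0,T;\mathbb U)}\le1\}$. Let $F$ be a closed
ball about the origin of measure at least $\frac12$, and let $R_0$ be the least integer
$r\ge1$ with $W\in F+r\mathcal O$. Then $\Pb(R_0>r)\le e^{-r^2/2}$ for all integers $r\ge1$.
Take $R=\|G\|_{\mathbb U\to\Vb^2}R_0$.
\end{proof}

The functions $Z$ and $h$ serve only in estimates at a fixed $\omega$, so they need not be
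adapted or even measurable in $\omega$.

\subsection{Control problem}

Fix a stochastic basis $(\Omega,\mathscr F,\{\mathscr F_t\},\Pb)$ satisfying the usual
conditions and carrying $W$. A \emph{control} is a progressively measurable element of
$L^p(\Omega;L^2(0,T;H^1))$, where $p>4$ is fixed.

\begin{definition}
A \emph{state} for the control $f$ is an adapted process $v$ with paths in
$C([0,T];\Vb^2)\cap L^\infty(0,T;\Vb^3)$ such that, almost surely,
\begin{equation}\label{eq:state}
\Upsilon v(t)+\int_0^t\G(v)\dd s=\Upsilon v_0+\int_0^t\Pc f\dd s+W(t)
\quad\text{in }\Hb,\qquad t\in[0,T].
\end{equation}
\end{definition}

As in \cite{KC}, let $\Fad$ be a nonempty convex set of controls, compact in
$L^p(\Omega;L^2(0,T;H^1))$. Let $v_d\in L^2(\Omega;L^2(0,T;L^2))$ and $\lambda>0$. The problem
is
\begin{equation}\label{eq:P}
\min_{f\in\Fad}\mathrm J(f),\qquad
\mathrm J(f)=\frac12\Eb\|v-v_d\|_{L^2L^2}^2+\frac\lambda2\Eb\|f\|_{L^2L^2}^2 ,
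\end{equation}
where $v$ is the state for $f$. By \eqref{eq:weak}, the derivative of $\G$ at $v$ and its
transpose are
\begin{align*}
\Lc_vw&=\nu\A w+\beta\K'(v)w+\B(v,w)+\B(w,v),\\
\Lc_v^*w&=\nu\A w+\beta\K'(v)w+\Pc\Upsilon\big[(w\cdot\nabla)v-(v\cdot\nabla)w\big]-\B(w,v).
\end{align*}
After projection, the linearized and adjoint systems of \cite{KC} read
\begin{align}
\partial_t\Upsilon\m+\Lc_v\m&=\Pc\varphi,& \m(0)&=0,\label{eq:lin}\\
-\partial_t\Upsilon\p+\Lc_v^*\p&=\Pc g,& \p(T)&=0.\label{eq:adj}
\end{align}
As there, solutions have paths in $\X$, the equations hold in $L^2(0,T;\Vb^{-1})$ almost
surely, and $\p$ is not required to be adapted.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $v_0$, $G$, $\Fad$, $v_d$ and $\lambda$ be as above.
\begin{itemize}
\item[(i)] Every control has a unique state, and \eqref{eq:P} has an optimal pair
$(\wi f,\wi v)$. For any such pair and any $\psi\in\Fad$, equations \eqref{eq:lin} and
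\eqref{eq:adj} with $v=\wi v$, $\varphi=\psi-\wi f$ and $g=\wi v-v_d$ have unique solutions
$\wi\m$ and $\wi\p$, and
\begin{equation}\label{eq:dual}
\int_0^T(\psi-\wi f,\wi\p)\dd t=\int_0^T(\wi v-v_d,\wi\m)\dd t\qquad\text{almost surely}.
\end{equation}
\item[(ii)] Suppose in addition that
\begin{equation}\label{eq:E}
\Eb\exp\Big(c\int_0^T\|\wi v\|_{H^2}^2\dd t\Big)<\infty\qquad\text{for all }c>0.
\end{equation}
Then $\Eb\|\wi v\|_{L^\infty H^3}^4<\infty$. Both sides of \eqref{eq:dual} are integrable, so
the duality holds in expectation, and
\begin{equation}\label{eq:opt}
\Eb\int_0^T(\psi-\wi f,\ \wi\p+\lambda\wi f)\dd t\ge0\qquad\text{for all }\psi\in\Fad .
\end{equation}
\item[(iii)] Condition \eqref{eq:E} holds whenever
\begin{equation}\label{eq:Ef}
\Eb\exp\Big(c\int_0^T\|\wi f\|_{H^1}^{4/3}\dd t\Big)<\infty\qquad\text{for all }c>0.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
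Condition \eqref{eq:Ef} concerns only the optimal control, not its competitors $\psi$. It
holds if $\wi f\in L^\infty(\Omega;L^2(0,T;H^1))$. It also holds if $\|\wi f\|_{L^2H^1}$ has
Gaussian tails, and hence for Gaussian controls by Fernique's theorem. No smallness of $G$ or
$T$ and no largeness of $\nu$ or $\beta$ is required.
\end{remark}

The second result shows that \eqref{eq:E} cannot simply be omitted.

\begin{theorem}\label{thm:counter}
Let $\mathrm L=2\pi$, $T=3$, $\alpha_1=1$, $v_0=0$ and $G=0$, with $\nu,\beta,\lambda>0$
arbitrary, on any stochastic basis carrying a real Brownian motion. There exist a segment
$\Fad$ of controls and an adapted target $v_d$, all with finite moments of every order, with
the following properties. Problem \eqref{eq:P} has a unique minimizer. For some
$\psi\in\Fad$, the time integrals in \eqref{eq:dual} and \eqref{eq:opt} all equal one random
variable $X$, and $\Eb X^+=\Eb X^-=\infty$.
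\end{theorem}

\section{Existence and uniqueness of global solutions of the state equation}\label{sec:state}

This section contains the two energy estimates on which the proof rests.

\begin{theorem}\label{thm:state}
Every control $f$ has a unique state $v$. Almost surely,
\begin{align}
\|v\|_{L^\infty H^2}^2&\le C\Big(1+R^{4/3}+\int_0^T\|f\|_{H^1}^{4/3}\dd t\Big),\label{eq:H2}\\
S(v)&\le C\big(1+R+\|f\|_{L^2H^1}\big)e^{CI(v)},\label{eq:H3}
\end{align}
and the state $v'$ of any other control $f'$ satisfies
\begin{equation}\label{eq:lip}
\|v'-v\|_{L^\infty H^1}\le\Gamma(v)\|f'-f\|_{L^2L^2}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\omega$ such that $f\in L^2(0,T;H^1)$ and the decomposition of Lemma~\ref{lem:noise}
holds. Let $v_n=\mathrm P_nv_n$ be the local solution of the Galerkin system obtained by
applying $\mathrm P_n$ to \eqref{eq:state}. Then $y_n=\Upsilon v_n-\mathrm P_nZ$ is absolutely
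continuous, and
\begin{equation}\label{eq:y}
\partial_ty_n+\mathrm P_n\G(v_n)=k_n:=\mathrm P_n(f+h),\qquad y_n(0)=\mathrm P_n\Upsilon v_0 .
\end{equation}
In Steps I and II we drop the index $n$, write $Z$ for $\mathrm P_nZ$, and put $\Ar=\Ar(v)$.
Recall that $\|Z\|_{H^2}\le C$.

\medskip\noindent\textbf{Step I.} \emph{The $H^2$ estimate.}
Let $D=\|\Ar\|_4^4+\||\Ar||\nabla\Ar|\|_2^2$. Since $\|\Ar\|_2^2=2\|\nabla v\|_2^2$, we have
$\|v\|_4+\|v\|_{H^1}\le CD^{1/4}$. Testing \eqref{eq:y} with $y=\Upsilon v-Z$ gives
\[
\frac12\ddt\|y\|_2^2+(\G(v),\Upsilon v)=(\G(v),Z)+(k,y).
\]
On the left, $(\A v,\Upsilon v)\ge0$ and $(\K(v),v)=\frac12\|\Ar\|_4^4$, while
\begin{equation}\label{eq:KA}
(\K(v),\A v)=\frac12\sum_j\big(\partial_j(|\Ar|^2\Ar),\partial_j\Ar\big)
\ge\frac12\big\||\Ar||\nabla\Ar|\big\|_2^2 .
\end{equation}
By \eqref{eq:weak}, $(\B(v,v),\Upsilon v)=\frac12(\Ar\,\Upsilon v,\Upsilon v)$. Moreover
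$\|\Ar\,\Upsilon v\|_2\le CD^{1/2}$, because $\Upsilon v=v-\alpha_1\diver\Ar$. Thus, with
$c_0=\frac\beta2\min(1,\alpha_1)$,
\[
(\G(v),\Upsilon v)\ge c_0D-CD^{1/2}\|\Upsilon v\|_2 .
\]
On the right, \eqref{eq:weak} and the bound $\|Z\|_\infty+\|\nabla Z\|_4\le C$ give
\[
|(\G(v),Z)|\le C\big(D^{1/4}+D^{1/4}\|\Upsilon v\|_2+D^{3/4}\big),\qquad
|(k,y)|\le\|k\|_{H^1}\|y\|_{H^{-1}}\le C\|k\|_{H^1}(1+D^{1/4}).
\]
Young's inequality absorbs every power of $D$ into $c_0D$ and leaves
\[
\ddt\|y\|_2^2\le C\big(1+\|y\|_2^2+\|k\|_{H^1}^{4/3}\big).
\]
Hence $v_n$ exists on $[0,T]$ and satisfies \eqref{eq:H2}.

\medskip\noindent\textbf{Step II.} \emph{The $H^3$ estimate.}
We test \eqref{eq:y} with $\A y=\A v+\alpha_1\A^2v-\A Z$. For the viscous term,
$(\A v,\A y)\ge-(\A v,\A Z)\ge-C\|v\|_{H^2}$. By \eqref{eq:curl}, the top-order part of the
quadratic term cancels:
\[
|(\B(v,v),\A y)|=|(v\cdot\nabla\curl(y+Z),\curl y)|=|(v\cdot\nabla\curl Z,\curl y)|
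\le C\|v\|_{H^2}\|\nabla y\|_2 .
\]
For the cubic term, the Leibniz rule gives the pointwise bound
\[
\Delta(|\Ar|^2\Ar):\Delta\Ar\ge|\Ar|^2|\Delta\Ar|^2-6|\Ar||\nabla\Ar|^2|\Delta\Ar|
\ge-9|\nabla\Ar|^4 .
\]
By Ladyzhenskaya's inequality it follows that
\[
(\K(v),\A^2v)=\tfrac12\big(\Delta(|\Ar|^2\Ar),\Delta\Ar\big)\ge-C\|v\|_{H^2}^2\|v\|_{H^3}^2 .
\]
Furthermore $(\K(v),\A v)\ge0$ by \eqref{eq:KA}, and
$|(\K(v),\A Z)|\le C\|\Ar\|_8^2\|\nabla\Ar\|_4\le C\|v\|_{H^2}^2\|v\|_{H^3}$. Since
$\|v\|_{H^3}\le C(1+\|\nabla y\|_2)$, we arrive at
\[
\ddt\|\nabla y\|_2^2\le C(1+\|v\|_{H^2}^2)(1+\|\nabla y\|_2^2)+\|k\|_{H^1}^2 .
\]
Gronwall's lemma gives \eqref{eq:H3} for $v_n$.

\medskip\noindent\textbf{Step III.} \emph{Passage to the limit.}
By Steps I and II and \eqref{eq:y}, the sequence $y_n$ is bounded in
$L^\infty(0,T;\Vb^1)\cap H^1(0,T;\Hb)$. By the Arzel\`a--Ascoli theorem, a subsequence
converges in $C([0,T];\Hb)$. So does $\mathrm P_nZ$. Along this subsequence $v_n\to v$ in
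$C([0,T];\Vb^2)$, and therefore $\G(v_n)\to\G(v)$ in $C([0,T];\Vb^{-1})$ and
$I(v_n)\to I(v)$. Thus $v$ satisfies \eqref{eq:state} and \eqref{eq:H2}. It satisfies
\eqref{eq:H3} by lower semicontinuity.

\medskip\noindent\textbf{Step IV.} \emph{Stability and uniqueness.}
Let $v,v'\in L^\infty(0,T;\Vb^3)$ be any solutions of \eqref{eq:state} with forces $f,f'$.
The noise cancels in $w=v'-v$, so $w\in\X$, $w(0)=0$ and
\[
\partial_t\Upsilon w+\nu\A w+\B(v,w)+\B(w,v')+\beta(\K(v')-\K(v))=\Pc(f'-f).
\]
Test with $w$. Since $(\B(w,v'),w)=0$ and $\K$ is monotone, \eqref{eq:ineq} holds with
$\varphi=f'-f$. Lemma~\ref{lem:log} gives \eqref{eq:lip}, and in particular uniqueness.
Consequently the whole sequence $v_n$ converges. Each $v_n$ is defined from $f$ and $W$ alone
and is adapted, so $v$ is adapted.
\end{proof}

\section{Linearized state equation and adjoint system}\label{sec:lin}

Both equations are bounded perturbations of a transport equation, so we treat them together.

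\begin{proposition}\label{prop:lin}
Let $v\in L^\infty(0,T;\Vb^3)$ and $\varphi,g\in L^2(0,T;L^2)$. Then \eqref{eq:lin} and
\eqref{eq:adj} have unique solutions $\m,\p\in\X$, and
\begin{equation}\label{eq:linest}
\|\m\|_{L^\infty H^1}\le\Gamma(v)\|\varphi\|_{L^2L^2},\qquad
\int_0^T(\varphi,\p)\dd t=\int_0^T(g,\m)\dd t .
\end{equation}
If $v,\varphi,g$ depend measurably on $\omega$, so do $\m$ and $\p$.
\end{proposition}

\begin{proof}
Consider $\Lc_vw-\Pc(v\cdot\nabla)\Upsilon w$ and $\Lc_v^*w+\Pc(v\cdot\nabla)\Upsilon w$. By
the Leibniz rule, each is $\nu\A w$ plus the projection of a sum of products of the types
\[
\nabla^iv\,\nabla^jw\quad(i+j\le3,\ j\le2),\qquad
\nabla v\,\nabla v\,\nabla^2w,\qquad \nabla v\,\nabla^2v\,\nabla w .
\]
Since $H^2\subset L^\infty$ and $H^1\subset L^4$, all these terms are bounded in $L^2$ by
$CS(v)^2\|w\|_{H^2}$.

Test the Galerkin approximation of \eqref{eq:lin} with $\Upsilon\m_n$. The transport term
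vanishes, so
\[
\ddt\|\Upsilon\m_n\|_2^2\le CS(v)^2\|\Upsilon\m_n\|_2^2+\|\varphi\|_2^2 .
\]
Thus $\m_n$ is bounded in $L^\infty(0,T;\Vb^2)$. Since
$\|(v\cdot\nabla)\Upsilon w\|_{H^{-1}}\le C\|v\|_\infty\|w\|_{H^2}$, the equation bounds
$\partial_t\m_n$ in $L^2(0,T;\Vb^1)$. By linearity, any weak limit point is a solution in
$\X$. The same argument applies to \eqref{eq:adj} after reversing time.

For $w\in\Vb^2$ we have $(\Lc_v^*w,w)=(\Lc_vw,w)\ge(\B(v,w),w)$. Lemma~\ref{lem:log}
therefore applies to every solution of \eqref{eq:lin} and, with time reversed, of
\eqref{eq:adj}. This gives uniqueness for both equations and the bound in \eqref{eq:linest}.
By uniqueness, the full Galerkin sequences converge weakly in $L^2(0,T;\Vb^2)$, which gives
measurability. Finally,
\[
\ddt(\m,\p)_\alpha=(\varphi-\Lc_v\m,\p)+(\Lc_v^*\p-g,\m)=(\varphi,\p)-(g,\m),
\]
and $(\m,\p)_\alpha$ vanishes at $t=0$ and at $t=T$.
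\end{proof}

\section{Existence of optimal control and optimality condition}\label{sec:opt}

We now prove Theorem~\ref{thm:main}.

\subsection{Existence of an optimal control and duality property}

The cost is finite by \eqref{eq:H2}. By compactness, there is a minimizing sequence $f_n$
that converges to some $\wi f\in\Fad$ in $L^2(0,T;H^1)$ almost surely. Let $\wi v$ be the
state for $\wi f$. By \eqref{eq:lip} with $v=\wi v$, the states for $f_n$ converge to $\wi v$
in $L^\infty(0,T;\Vb^1)$ almost surely. Fatou's lemma gives
$\mathrm J(\wi f)\le\liminf_n\mathrm J(f_n)$, so $(\wi f,\wi v)$ is optimal. The rest of (i)
is Proposition~\ref{prop:lin}, applied path by path.

\subsection{Moments}

Assertion (iii) follows from \eqref{eq:H2}, Lemma~\ref{lem:noise} and the Cauchy--Schwarz
inequality.

From now on, let $(\wi f,\wi v)$ be an optimal pair satisfying \eqref{eq:E}. By
\eqref{eq:H3},
\[
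S(\wi v)+\Gamma(\wi v)\le C\big(1+R+\|\wi f\|_{L^2H^1}\big)e^{CI(\wi v)} .
\]
The bracket belongs to $L^p(\Omega)$ with $p>4$, and the exponential has all moments. Hence
$S(\wi v)$ and $\Gamma(\wi v)$ belong to $L^4(\Omega)$. Fix $\psi\in\Fad$, and put
$\varphi=\psi-\wi f$ and $g=\wi v-v_d$. Then
\begin{equation}\label{eq:Y}
Y:=\Gamma(\wi v)\|\varphi\|_{L^2L^2}\in L^2(\Omega),\qquad \|g\|_{L^2L^2}\in L^2(\Omega).
\end{equation}
By \eqref{eq:linest}, both sides of \eqref{eq:dual} are integrable.

\subsection{A necessary optimality condition}

For $0<\rho\le1$, let $v_\rho$ be the state for $\wi f+\rho\varphi\in\Fad$, and let
$w_\rho=v_\rho-\wi v$. Fix $\omega$, and let $C_\omega$ denote finite constants independent of
$\rho$. Estimates \eqref{eq:H2} and \eqref{eq:H3} give $S(v_\rho)\le C_\omega$. By
\eqref{eq:lip} and interpolation between $H^1$ and $H^3$,
\begin{equation}\label{eq:w}
\|w_\rho\|_{L^\infty H^1}\le\rho Y,\qquad \|w_\rho\|_{L^\infty H^2}\le C_\omega\rho^{1/2}.
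\end{equation}
The function $w_\rho\in\X$ solves \eqref{eq:lin} with $v=\wi v$ and force
$\rho\varphi-r_\rho$, where $r_\rho=\G(v_\rho)-\G(\wi v)-\Lc_{\wi v}w_\rho$ belongs to
$L^\infty(0,T;\Hb)$. Explicitly,
\[
r_\rho=\B(w_\rho,w_\rho)-\beta\Pc\diver\big(2(\Ar(\wi v):\Ar(w_\rho))\Ar(w_\rho)
+|\Ar(w_\rho)|^2\Ar(v_\rho)\big).
\]
By \eqref{eq:weak} and \eqref{eq:w},
\[
|(r_\rho,\wi\p)|\le C_\omega\|w_\rho\|_{H^1}\|w_\rho\|_{H^2}\|\wi\p\|_{H^2}
\le C_\omega\rho^{3/2}.
\]
The identity in \eqref{eq:linest}, applied to $w_\rho$, now shows that almost surely
\begin{equation}\label{eq:lim}
\frac1\rho\int_0^T(g,w_\rho)\dd t=\int_0^T(\varphi-\rho^{-1}r_\rho,\wi\p)\dd t
\longrightarrow\int_0^T(\varphi,\wi\p)\dd t\qquad\text{as }\rho\to0 .
\end{equation}
The left-hand side is dominated by $\sqrt T\,Y\|g\|_{L^2L^2}$, which is integrable by
\eqref{eq:Y}. So \eqref{eq:lim} also holds in $L^1(\Omega)$. By optimality and \eqref{eq:w},
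\[
0\le\frac{\mathrm J(\wi f+\rho\varphi)-\mathrm J(\wi f)}{\rho}
\le\Eb\int_0^T\Big[\frac1\rho(g,w_\rho)+\lambda(\wi f,\varphi)\Big]\dd t
+\frac\rho2\,\Eb\big[TY^2+\lambda\|\varphi\|_{L^2L^2}^2\big].
\]
Letting $\rho\to0$ yields \eqref{eq:opt}. This proves Theorem~\ref{thm:main}.\qed

\section{A counterexample without the exponential moment condition}\label{sec:counter}

In this section the data are those of Theorem~\ref{thm:counter}. We first show that forces of
polynomial size can produce a superpolynomial linear response.

\subsection{An unstable travelling wave}

\begin{proposition}\label{prop:wave}
There is $\delta>0$ such that, for every large integer $N$, there are deterministic forces
$f_N,\varphi_N\in L^2(0,3;\Vb^1)$ vanishing for $t<1$, with
\[
\|f_N\|_{L^2H^1}+\|\varphi_N\|_{L^2H^1}\le N^C,\qquad (f_N,\varphi_N)=0\ \text{ a.e. in }(0,3),
\qquad \|\m_N\|_{L^2L^2}\ge e^{\delta N^{1/4}} .
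\]
Here $\m_N$ solves \eqref{eq:lin} with force $\varphi_N$, linearized at the state $v_N$ for
$f_N$.
\end{proposition}

\begin{proof}
All constants below are independent of $N$.

\medskip\noindent\textbf{Step I.} \emph{The state.}
Let $\chi(t)$ equal $0$ on $[0,1]$, $t-1$ on $[1,2]$ and $1$ on $[2,3]$. Put
\[
\kappa=N^{1/4},\qquad b=\tfrac3{\sqrt2}N^{-5/4},\qquad\theta=Nx_2-\kappa t,\qquad
v_N=(2b\chi(t)\sin\theta,\ 0).
\]
This is the state for $f_N:=\partial_t\Upsilon v_N+\G(v_N)$. The force $f_N$ does not depend
on $x_1$, and its norm is at most a power of $N$. We shall take $\varphi_N=0$ for $t<2$, so
that $\m_N=0$ on $[0,2]$. From now on $t\in[2,3]$.

\medskip\noindent\textbf{Step II.} \emph{Fourier coefficients.}
Write $\m_N=(-\partial_2\phi,\partial_1\phi)$, $M=\Delta^2-\Delta$ and $\mu_*=N^4+N^2$. By
\eqref{eq:curl},
\[
-\curl\big[\partial_t\Upsilon\m_N+\B(v_N,\m_N)+\B(\m_N,v_N)\big]
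=\partial_tM\phi+2b\sin\theta\,\partial_1(M-\mu_*)\phi .
\]
For $n\in\mathbb Z$, the function $e_n=e^{i(x_1+x_2+n\theta)}$ has frequency
$\xi_n=(1,1+nN)$. With $\mu_n=|\xi_n|^4+|\xi_n|^2$, it satisfies
\[
Me_n=\mu_ne_n,\qquad\partial_te_n=-in\kappa e_n,\qquad
2b\sin\theta\,\partial_1e_n=b(e_{n+1}-e_{n-1}).
\]
Let $\mu_n^{-1/2}c_n(t)$ be the coefficient of $e_n$ in the Fourier series of $\phi$. Then
$4\pi^2\sum_n|c_n|^2$ is the contribution of the frequencies $\xi_n$ to $\|\m_N\|_\alpha^2$,
so $c\in C([2,3];\ell^2)$. The operator $\Lc_{v_N}$ shifts frequencies only by multiples of
$(0,N)$. Hence the $c_n$ satisfy a closed system,
\begin{equation}\label{eq:chain}
\dot c_n=in\kappa c_n+b\frac{\mu_{n+1}-\mu_*}{\sqrt{\mu_n\mu_{n+1}}}\,c_{n+1}
-b\frac{\mu_{n-1}-\mu_*}{\sqrt{\mu_n\mu_{n-1}}}\,c_{n-1}
-\nu\frac{|\xi_n|^4}{\mu_n}\,c_n+(Q(t)c)_n+\eta_n .
\end{equation}
Here $\eta$ is obtained from $\Upsilon^{-1}\varphi_N$ in the same way as $c$ from $\m_N$, and
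$Q$ represents $-\beta\Upsilon^{-1}\K'(v_N)$. Since
$|(\K'(v_N)u,w)|\le C\|\nabla v_N\|_\infty^2\|u\|_\alpha\|w\|_\alpha$, we have
\begin{equation}\label{eq:Q}
\|Q(t)\|_{\ell^2\to\ell^2}\le C(bN)^2\le CN^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step III.} \emph{Reduction to three modes.}
For $n\ne0$, $\mu_n$ is comparable to $(nN)^4$. So the two coefficients containing $b$ in
\eqref{eq:chain} are $O(b)$ whenever they link two nonzero indices. For the others, we use
$\mu_0=6$ and $\mu_{\pm1}=N^4\pm4N^3+O(N^2)$. Up to factors $1+O(N^{-1})$:
\begin{itemize}
\item the coefficients of $c_1$ and $c_{-1}$ in the equation for $c_0$ both equal
$4bN/\sqrt6=2\sqrt3\,N^{-1/4}$;
\item the coefficient of $c_0$ in the equation for $c_{\pm1}$ equals
$\pm bN^2/\sqrt6=\pm\frac{\sqrt3}2N^{3/4}$.
\end{itemize}
Set $d_0=\frac12\sqrt N\,c_0$, and $d_n=c_n$ for $n\neq0$. This rescaling increases the norm
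in \eqref{eq:Q} by a factor of at most $\sqrt N$ and leaves the diagonal terms unchanged. With
$\eta'$ denoting the rescaled force, \eqref{eq:chain} becomes
\[
\dot d=\kappa\Lambda d+E(t)d+\eta',\qquad d(2)=0,\qquad\|E(t)\|_{\ell^2\to\ell^2}\le C .
\]
The operator $\Lambda$ does not depend on $N$. It multiplies $d_n$ by $in$ when $|n|\ge2$,
and it acts on $(d_0,d_1,d_{-1})$ by the matrix
\[
\begin{pmatrix}0&\sqrt3&\sqrt3\\ \sqrt3&i&0\\ -\sqrt3&0&-i\end{pmatrix}.
\]
The characteristic polynomial of this matrix is $z^3+z-6i$. Its roots are $\zeta=\sqrt2+i$,
$-\sqrt2+i$ and $-2i$.

\medskip\noindent\textbf{Step IV.} \emph{Growth.}
Change the inner product on these three coordinates so that a fixed eigenbasis is
orthonormal. In the resulting equivalent norm on $\ell^2$, we have
$\|e^{s\Lambda}\|\le e^{\sqrt2s}$ for $s\ge0$ and $\|E(t)\|\le C_0$ for a constant $C_0$. Let
$a$ be a unit eigenvector for $\zeta$.

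On $[2,3]$, let $\varphi_N$ be the real divergence-free field with frequencies
$\pm\xi_0,\pm\xi_1,\pm\xi_{-1}$ for which $\eta'=\kappa\zeta a$. Its norm is at most a power
of $N$. It is orthogonal to $f_N$, because its frequencies in $x_1$ are $\pm1$. Duhamel's
formula gives
\[
d(2+s)=(e^{\kappa\zeta s}-1)a+\int_0^se^{\kappa(s-r)\Lambda}E(2+r)\,d(2+r)\dd r .
\]
By Gronwall's lemma, $\|d(2+s)\|\le2e^{(\sqrt2\kappa+C_0)s}$. The integral therefore has norm
at most $2(e^{C_0s}-1)e^{\sqrt2\kappa s}$. Fix $s_0\in(0,1]$ with $e^{C_0s_0}\le\frac54$. For
$0\le s\le s_0$, the component of $d(2+s)$ along $a$ has modulus at least
$\frac12e^{\sqrt2\kappa s}-1$. This modulus is also at most
\[
C(|d_0|+|d_1|+|d_{-1}|)\le CN\|\m_N(2+s)\|_2 .
\]
Squaring and integrating over $s\in[s_0/2,s_0]$ proves the claim, with $\delta=s_0/2$, for
all large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

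Let Proposition~\ref{prop:wave} hold for $N\ge N_0$. Using the Brownian motion on $[0,1]$,
choose independent $\mathscr F_1$-measurable random variables $\sigma$ and $\mathsf N$ such
that $\Pb(\sigma=\pm1)=\frac12$ and $\Pb(\mathsf N=N)$ is proportional to $e^{-N^{1/8}}$ on
the integers $N\ge N_0$. Define
\[
\Fad=\{f_{\mathsf N}+\rho\varphi_{\mathsf N}:0\le\rho\le1\},\qquad
v_d=v_{\mathsf N}-\sigma\,\frac{\m_{\mathsf N}}{\|\m_{\mathsf N}\|_{L^2L^2}} .
\]
These processes vanish for $t<1$, so they are progressively measurable. They have finite
moments of every order, because $\mathsf N$ does.

Let $v^\rho$ be the state for $f_{\mathsf N}+\rho\varphi_{\mathsf N}$. It is square
integrable by \eqref{eq:H2}, and it depends on $\omega$ only through $\mathsf N$. When we
expand the cost, the term linear in $\sigma$ thus has mean zero. Since also
$(f_N,\varphi_N)=0$,
\[
\mathrm J(f_{\mathsf N}+\rho\varphi_{\mathsf N})-\mathrm J(f_{\mathsf N})
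=\frac12\Eb\|v^\rho-v_{\mathsf N}\|_{L^2L^2}^2
+\frac{\lambda\rho^2}2\Eb\|\varphi_{\mathsf N}\|_{L^2L^2}^2>0\qquad(0<\rho\le1).
\]
So $\wi f=f_{\mathsf N}$ is the unique minimizer.

Take $\psi=f_{\mathsf N}+\varphi_{\mathsf N}$, so that $\wi\m=\m_{\mathsf N}$. By
orthogonality and \eqref{eq:dual},
\[
\int_0^T(\psi-\wi f,\wi\p+\lambda\wi f)\dd t=\int_0^T(\psi-\wi f,\wi\p)\dd t
=\int_0^T(\wi v-v_d,\wi\m)\dd t=\sigma\|\m_{\mathsf N}\|_{L^2L^2}=:X .
\]
Finally,
\[
\Eb X^+=\Eb X^-\ge\frac12\sum_{N\ge N_0}\Pb(\mathsf N=N)\,e^{\delta N^{1/4}}=\infty .
\]
This proves Theorem~\ref{thm:counter}. In view of Theorem~\ref{thm:main}(ii), the optimal
state in this example violates \eqref{eq:E}, and hence also \eqref{eq:KC}.\qed

\end{document}
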